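\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\large A necessary and sufficient condition on the damping for convergence in a second order evolution equation with convex potential}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:} We determine the nonincreasing positive damping terms $\gamma$ for which every solution of
\[
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))=0
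\]
converges, for every convex $C^1$ function $\Phi$ on $\R^n$, $n\geq2$, that has a minimizer. With $\theta(t)=1+\int_{t_0}^t du/\gamma(u)$, this happens if and only if
\[
\inf_{t_0\le s\le t}\Big(\int_s^t\gamma(u)\,du-\frac32\log\frac{\theta(t)}{\theta(s)}\Big)>-\infty .
\]
When the condition holds, the energy is $O(1/\theta(t))$. When it fails, some coercive potential on the plane has a bounded solution without a limit. The condition is not sufficient in infinite dimension, so it cannot be obtained by a dimension-free Lyapunov argument. Our proof uses the volume of the sublevel sets of $\Phi$.\medskip

\noindent\textbf{Keywords:} inertial gradient systems, vanishing damping, convergence of trajectories, energy decay, nested convex sets, convex optimization.

\section{Introduction and statement of the results}

Let $\Phi$ be a convex $C^1$ function on a real Hilbert space $\mathcal H$, with $\arg\min\Phi\ne\emptyset$. Let $t_0>0$ and let $\gamma\in W^{1,1}_{loc}([t_0,\infty))$ be positive. We consider the $C^2$ solutions $x:[t_0,\infty)\to\mathcal H$ of
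\begin{equation}\label{eq}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))=0
\end{equation}
and their energy $W=\frac12\|x'\|^2+\Phi(x)-\min\Phi$. For $\gamma(t)=K/t$ this is the model of Nesterov's method introduced by Su, Boyd and Cand\`es \cite{SBC}. Improving a result of Attouch, Chbani, Peypouquet and Redont \cite{ACPR}, May obtained the following theorem in \cite[Section 2]{M}.

\begin{theorem}[May]\label{may}
Suppose that $\gamma(t)\ge K/t$ for some $K>3$ and that $\int_{t_0}^\infty[(t\gamma(t))']_+\,dt<\infty$. Then each solution of \eqref{eq} converges weakly to a minimizer of $\Phi$, and $W(t)=o(t^{-2})$.
\end{theorem}

May asked what happens when $K=3$, and how the size of the damping affects the decay of $W$. The first question belongs to a problem that goes back to the study of nonincreasing damping by Cabot, Engler and Gadat \cite{CEG}: \emph{which damping terms force all solutions to converge, whatever the convex potential?}

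The answer is now known within the family $K/t$. Jang and Ryu \cite{JR} proved convergence for $K=3$ (see also \cite{BFN}), and there are planar counterexamples for every $K<3$ \cite{Thr,Mo}. For general damping, put
\[
p(t)=\exp\int_{t_0}^t\gamma(u)\,du,\qquad \Gamma(t)=p(t)\int_t^\infty\frac{du}{p(u)} .
\]
The finiteness of $\Gamma$ is necessary \cite{CEG}, but for $K/t$ it only means $K>1$. The sufficient condition of Attouch and Cabot \cite{AC} is essentially the pointwise bound $\limsup\gamma\Gamma<3/2$, and \cite{Res} allows an integrable excess in conditions of this kind. To our knowledge, no condition was known to be both necessary and sufficient.

We give such a condition in finite dimension. Throughout the paper we assume that
\begin{equation}\label{H}
V:=\int_{t_0}^\infty\frac{[\gamma'(t)]_+}{\gamma(t)}\,dt<\infty .
\end{equation}
This holds for all nonincreasing $\gamma$ and for all $\gamma$ covered by Theorem \ref{may}. Let
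\[
\theta(t)=1+\int_{t_0}^t\frac{du}{\gamma(u)} .
\]
Our condition is that there exists $A\geq1$ such that
\begin{equation}\label{C}
\frac{\theta(t)}{\theta(s)}\le A\exp\Big(\frac23\int_s^t\gamma(u)\,du\Big)\qquad\text{for all }t\ge s\ge t_0 .
\end{equation}

\begin{theorem}\label{suff}
Let $\mathcal H=\R^n$ and assume \eqref{H} and \eqref{C}. Then each solution of \eqref{eq} converges to a minimizer of $\Phi$, and $W(t)=O(1/\theta(t))$. If in addition $\theta(t)p(t)^{-2/3}\to0$, then $W(t)=o(1/\theta(t))$.
\end{theorem}

\begin{theorem}\label{nec}
Assume that \eqref{H} holds and that \eqref{C} holds for no $A$. Then for each $n\ge2$ there are a coercive convex function $\Phi\in C^1(\R^n)$ and a bounded solution of \eqref{eq} which does not converge.
\end{theorem}

Thus \eqref{C} characterizes convergence in every finite dimension $n\ge2$. The restriction to finite dimension cannot be removed.

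\begin{proposition}\label{hil}
There are a smooth nonincreasing $\gamma$ satisfying \eqref{C} and a convex function $\Phi\in C^1(\ell^2)$ with a minimizer such that \eqref{eq} has an unbounded solution.
\end{proposition}

\begin{remark}
If $t\gamma(t)$ stays between two positive constants, then $\theta(t)$ is comparable to $t^2$ and \eqref{C} becomes
\[
\inf_{s\le t}\int_s^t\Big(\gamma(u)-\frac3u\Big)du>-\infty .
\]
So the constant $3$ is needed only on average. For the nonincreasing damping $\gamma(t)=(3+2\sin\log t)/t$, all solutions in $\R^n$ converge and $W(t)=O(t^{-2})$, although $\liminf t\gamma(t)=1$. For $\gamma(t)=(3-1/\log t)/t$, convergence can fail.

Convergence can also fail for a nonincreasing $\gamma$ with $t\gamma(t)\to\infty$. Indeed, \eqref{C} implies $\inf\gamma^2\theta>0$ by Lemma \ref{weights}(a) below. This is violated if, for each $j$, the function $t\gamma(t)$ stays equal to $j^3$ for a long time and then drops quickly to $j$.
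\end{remark}

\begin{remark}
The proof of Theorem \ref{may} passes through $\int tW\,dt<\infty$. This estimate can fail under \eqref{C}, already for $\gamma=3/t$ in the plane \cite{R}. We start instead from an energy of the type used in \cite{AC}, which is no longer monotone, and we control its increase through the geometry of the sublevel sets of $\Phi$. The induction on slices in Lemma \ref{centres} is inspired by work on chasing nested convex bodies \cite{BBEKU}. The final comparison of two cluster points is the argument of \cite{JR}. In the proof of Theorem \ref{nec}, the idea of superposing widening valleys at increasingly long time scales is Morteza's \cite{Mo}, who used it for $K/t$. The new point there is an estimate for the transverse energy that loses only a fixed factor over arbitrarily long times.
\end{remark}

\section{Proof of Theorem \ref{suff}}

Put $M=e^V$. By \eqref{H},
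\begin{equation}\label{qm}
\gamma(t)\le M\gamma(s)\qquad(t\ge s\ge t_0).
\end{equation}
Hence $\gamma$ is bounded, $\theta(t)\to\infty$, and $\Gamma\ge1/(M\gamma)$. When $\Gamma$ is finite, it satisfies $\Gamma'=\gamma\Gamma-1$. We divide time into the intervals
\[
I_k=\{t:\ 2^k\le\theta(t)\le2^{k+1}\},\qquad k\ge0 .
\]
In this section $C$ denotes positive constants that depend only on $\gamma$ and $n$, and $\B$ is the closed unit ball. Condition \eqref{C} enters only through the next lemma.

\begin{lemma}\label{weights}
Assume \eqref{H} and \eqref{C}.
\begin{enumerate}
\item[(a)] We have $1/(M\gamma)\le\Gamma\le C\sqrt\theta$ and $\int_{I_k}\Gamma\le C2^k$.
\item[(b)] There are locally absolutely continuous functions $w$ and $\rho$ such that
\[
\max(\theta,4\Gamma^2)\le w\le C\theta,\qquad 0\le\rho\le C,\qquad\int_{I_k}|\rho'|\le C,
\]
\[
w'\le(1+\rho)\Gamma\le\tfrac23\gamma w\quad\text{a.e.}
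\]
\item[(c)] If $\theta p^{-2/3}\to0$, then $\chi:=(1+\rho)\Gamma-w'$ satisfies $\int_{t_0}^\infty\chi/w=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{C}, $p\to\infty$. Fix $t$ and define $s_j$ by $p(s_j)=e^jp(t)$, $j\geq0$. The Cauchy--Schwarz inequality gives
\[
(s_{j+1}-s_j)^2\le\int_{s_j}^{s_{j+1}}\gamma\int_{s_j}^{s_{j+1}}\frac1\gamma\le\theta(s_{j+1})\le Ae^{2(j+1)/3}\theta(t).
\]
So $\Gamma(t)\le\sum_je^{-j}(s_{j+1}-s_j)\le C\sqrt{\theta(t)}$. The inequality $2\Gamma\le\gamma\Gamma^2+1/\gamma$ can be written $\Gamma\le(\frac12\Gamma^2+\theta)'$, which gives the bound on the integral.

(b) Let $w_0(t)=p(t)^{2/3}\min_{s\le t}\theta(s)p(s)^{-2/3}$. This function is locally Lipschitz, $\theta/A\le w_0\le\theta$, and $w_0'\le\frac23\gamma w_0$ a.e. Moreover $w_0'=1/\gamma$ a.e.\ on $\{w_0=\theta\}$, and $w_0'=\frac23\gamma w_0$ on $\{w_0<\theta\}$.

We claim that $\gamma(t)^2\theta(t)\le C$ whenever $w_0(t)<\theta(t)$. We may assume $\theta(t)>2$. Let $s<t$ be the last time at which $w_0(s)=\theta(s)$ or $\theta(s)=\theta(t)/2$. By \eqref{qm},
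\[
\frac{2\gamma(t)^2}{3M^2}\big(\theta(t)-\theta(s)\big)\le\frac23\int_s^t\gamma=\log\frac{w_0(t)}{w_0(s)} .
\]
The right side is at most $(\theta(t)-\theta(s))/\theta(s)$ in the first case, and at most $\log(2A)$ in the second. Since $\theta(s)\ge\theta(t)/2$, the claim follows. Consequently $0\le w_0'\le C/\gamma\le C\Gamma$ a.e.

Let $w$ be a constant multiple of $w_0$, so large that $w\ge\max(\theta,4M\Gamma^2)$. Then $f:=2\gamma w/(3\Gamma)\ge1$. Choose a constant $N\ge1$ with $w'\le N\Gamma/2$, and put $\rho=\min(f,N)-1$. Only the bound on $\rho'$ needs proof. Almost everywhere on $\{f<N\}$,
\[
\frac{f'}f=\frac{\gamma'}\gamma+\frac{w'}w-\gamma+\frac1\Gamma\le\frac{[\gamma']_+}\gamma+\frac{3f}{2\gamma w}\le\frac{[\gamma']_+}\gamma+\frac{3N}2\,\frac{\theta'}\theta .
\]
Thus $\int_{I_k}[\rho']_+\le C$. As $\rho$ is bounded, $\int_{I_k}|\rho'|\le C$.

(c) We have $\chi=\frac23\gamma w-w'$ where $f\le N$, and $\chi\ge N\Gamma/2$ where $f>N$. If $f$ is bounded, it follows that $C\chi/w\ge\frac23\gamma-w'/w=(\log(p^{2/3}/w))'$, and the integral diverges.

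Suppose that $f$ is unbounded. By (a), $\gamma\sqrt\theta/C\le f\le C\gamma^2\theta$, so $\gamma^2\theta\to\infty$ along a sequence $t_i\to\infty$. By \eqref{qm}, for large $i$ we have $f>N$ on the whole interval where $\theta(t_i)/2\le\theta\le\theta(t_i)$. There $C\chi/w\ge\theta'/\theta$. Each of these intervals contributes a fixed positive amount to the integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
We use two facts about convex sets, Lemmas \ref{centres} and \ref{volume}, which are proved at the end of the section. Normalize $\min\Phi=0$ and place the origin at an arbitrary minimizer. Write
\[
F=\Phi(x),\qquad G=\nabla\Phi(x),\qquad D=\langle G,x\rangle-F,\qquad z=x+\Gamma x' .
\]
Convexity gives $D\ge0$, and \eqref{eq} gives $z'=-\Gamma G$.

\smallskip\noindent\emph{Step 1: an energy inequality.}
Since $W'=-\gamma\|x'\|^2$, Lemma \ref{weights}(b) yields
\begin{equation}\label{wW}
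(wW)'+\chi W\le(1+\rho)\Gamma\,(F-\|x'\|^2),\qquad\chi\ge0 .
\end{equation}
Let $\mathcal E=wW+\frac12\|x\|^2+\Gamma\langle x',x\rangle$. The last two terms together have derivative $\Gamma(\|x'\|^2-F-D)$. Using also $w\ge4\Gamma^2$, we obtain
\begin{equation}\label{lyap}
\mathcal E'+\Gamma D\le\rho\,\Gamma\,(F-\|x'\|^2),\qquad \mathcal E\ge\tfrac12wW+\tfrac14\|x\|^2 .
\end{equation}

In Steps 2 to 4 we fix $\eta\in(0,\frac12]$, $T\in(t_0,\infty]$ and $R>0$, and we assume that $\mathcal E(t)+\int_{t_0}^t\Gamma D\le R^2/4$ for $t<T$. Up to time $T$ we then have
\begin{equation}\label{apriori}
\|x\|\le R,\qquad\theta W\le R^2,\qquad\Gamma\|x'\|\le R/2,\qquad\int_{t_0}^T\Gamma D\le R^2 .
\end{equation}
Put $J_k=I_k\cap\{t\le T\}$. Only indices with $J_k\neq\emptyset$ are considered. For $c\ge0$ define the compact convex sets
\[
S(c)=\{\Phi\le c\}\cap R\B,\qquad Z(c)=S(c)+\eta\,(S(c)-S(c)).
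\]
We call $\delta>0$ \emph{admissible for $k$} if $\dist(x(t),Z(2^{-k}\delta^2))\le\delta$ for all $t\in J_k$. The number $R$ is admissible, and so is any number larger than an admissible one.

\smallskip\noindent\emph{Step 2: potential and kinetic energy on $J_k$.}
For each $k$ let $\delta_k\le R$ be admissible. Put
\[
c_k=\sup_{i\ge k}2^{-i}\delta_i^2,\qquad\omega_k(t)=\max_{y_1,y_2\in S(c_k)}\langle G(t),y_1-y_2\rangle .
\]
The sequence $(c_k)$ is nonincreasing and
\begin{equation}\label{ck}
\sum_k2^kc_k\le2\sum_k\delta_k^2\le2R\sum_k\delta_k .
\end{equation}

Let $P$ be the projection onto $Z(2^{-k}\delta_k^2)$, and let $\psi=\frac12\|x-Px\|^2$ on $J_k$. Then $\psi'=\langle x-Px,x'\rangle$. The map $\mathrm{Id}-P$ is $1$-Lipschitz, so $\psi'$ is absolutely continuous and
\[
(\psi+\Gamma\psi')'=\Gamma(\psi''+\gamma\psi')\le\Gamma\big(\|x'\|^2-\langle G,x-Px\rangle\big)\quad\text{a.e.}
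\]
We can write $Px=y+\eta(y_1-y_2)$ with $y,y_1,y_2\in S(c_k)$. By convexity, $\langle G,x-Px\rangle\ge F-c_k-\eta\omega_k$. Hence
\[
\Gamma(F-\|x'\|^2)\le\Gamma(c_k+\eta\omega_k)-(\psi+\Gamma\psi')' .
\]
By admissibility and \eqref{apriori}, $|\psi+\Gamma\psi'|\le R\delta_k$. Multiply the last inequality by $\tilde\rho$, where $\tilde\rho$ is $\rho$ or $1+\rho$, and integrate the last term by parts. For every $[s,t]\subset J_k$, Lemma \ref{weights}(b) gives
\begin{equation}\label{bk}
\int_s^t\tilde\rho\,\Gamma(F-\|x'\|^2)\le Cb_k,\qquad b_k:=R\delta_k+\int_{J_k}\Gamma(c_k+\eta\omega_k).
\end{equation}

\smallskip\noindent\emph{Step 3: the widths $\omega_k$.}
Apply Lemma \ref{centres} to finitely many sets $S(c_0)\supset\dots\supset S(c_l)$, and let $q_0,\dots,q_l$ be the resulting points. By that lemma and the convexity of $\Phi$,
\[
\omega_k\le\Lambda_n\max_{y\in S(c_k)}\langle G,y-q_k\rangle\le\Lambda_n\big(c_k+D-\langle G,q_k\rangle\big).
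\]
We have $z'=-\Gamma G$, $\|z\|\le2R$ and $\|q_k\|\le R$. Summation by parts therefore gives
\[
-\sum_{k\le l}\int_{J_k}\Gamma\langle G,q_k\rangle\le4R^2+2R\sum_{k<l}\|q_{k+1}-q_k\|\le CR^2 .
\]
Since $l$ is arbitrary, Lemma \ref{weights}(a), \eqref{apriori} and \eqref{ck} imply
\begin{equation}\label{sumb}
\sum_kb_k\le C\Big(\eta R^2+R\sum_k\delta_k\Big).
\end{equation}
The constant does not depend on $\eta$, $R$ or $T$.

\smallskip\noindent\emph{Step 4: the choice of $\delta_k$.}
Fix $j\ge1$, and let $\delta=2^{-j}R$ and $v_i=\vol(S(2^{-i}R^2)+\delta\B)$. The sequence $(v_i)$ is nonincreasing and lies between $\vol(\delta\B)$ and $\vol((R+\delta)\B)$. Therefore
\[
\sum_{k\ge0}\log\frac{v_k}{v_{k+2j}}\le2jn\log(2^j+1).
\]
By \eqref{apriori}, $x(J_k)\subset S(2^{-k}R^2)$. If $\delta$ is not admissible for $k$, some point of $S(2^{-k}R^2)$ is thus at distance more than $\delta$ from $Z(2^{-k-2j}R^2)$. Lemma \ref{volume} then gives $v_k\ge(1+(\eta/2)^n)v_{k+2j}$. So $2^{-j}R$ is admissible for all but at most $C_\eta j^2$ indices $k$, where $C_\eta$ depends only on $\eta$ and $n$.

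Next, let
\[
d(R)=\max\{\dist(y,S(0)):\ y\in S(W(t_0))\}.
\]
Every $\delta>d(R)$ is admissible for all $k$. We claim that $d(R)=o(R)$ as $R\to\infty$. Suppose that $R_i\to\infty$, $\|y_i\|\le R_i$ and $\Phi(y_i)\le W(t_0)$. Along a subsequence, $y_i/R_i\to v\in\B$. For each $\lambda>0$, convexity gives $\Phi(\lambda v)\le\lim\lambda W(t_0)/R_i=0$. So $R_iv$ is a minimizer in $R_i\B$ at distance $o(R_i)$ from $y_i$, which proves the claim.

Let $\delta_k^*$ be the infimum of the numbers admissible for $k$. Grouping the indices according to $2^{-j}R<\delta_k^*\le2^{1-j}R$, we find
\[
\sum_k\delta_k^*\le2C_\eta R\sum_{j\ge1,\ 2^{-j}<d(R)/R}j^22^{-j}.
\]
Hence we can always choose the $\delta_k$ with $\sum\delta_k<\infty$. Moreover there is $R_\eta$, independent of $T$, such that for $R\ge R_\eta$ we can choose them with $\sum\delta_k\le\eta R$.

\smallskip\noindent\emph{Step 5: boundedness and convergence.}
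Suppose that $\mathcal E(t)+\int_{t_0}^t\Gamma D$ is unbounded. For large $R\geq R_\eta$, let $T$ be the first time at which it equals $R^2/4$. By \eqref{lyap}, \eqref{bk} and \eqref{sumb},
\[
R^2/4\le\mathcal E(t_0)+C\eta R^2 .
\]
This is false if we first fix $\eta$ with $C\eta\le1/8$ and then let $R\to\infty$. Therefore $x$ is bounded, $W=O(1/\theta)$, and $\Gamma D$ is integrable. In particular, all cluster points of $x$ are minimizers.

The origin was an arbitrary minimizer, so $\Gamma(\langle G,x-a\rangle-F)$ is integrable for each $a\in\arg\min\Phi$. Let $a,b$ be cluster points of $x$. By subtraction, $\Gamma\langle G,a-b\rangle$ is integrable. With $u=\langle x,a-b\rangle$, it follows that $u+\Gamma u'=\langle z,a-b\rangle$ has a finite limit. The function $\zeta=p/\Gamma$ increases to $\infty$, and $(\zeta u)'=\zeta'(u+\Gamma u')$. Hence $u$ converges as well. This gives $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$.

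\smallskip\noindent\emph{Step 6: the improved rate.}
We may now take $T=\infty$ and $\eta=\frac12$ in Steps 2 to 4, and we obtain $\sum b_k<\infty$. By \eqref{wW} and \eqref{bk}, the nonnegative function $wW+\int_{t_0}^t\chi W$ increases by at most $Cb_k$ on any subinterval of $I_k$. It therefore has a finite limit. So $\int\chi W<\infty$ and $wW$ converges. If $\theta p^{-2/3}\to0$, Lemma \ref{weights}(c) forces the limit of $wW$ to be $0$.
\end{proof}

\begin{lemma}\label{centres}
For each $n$ there is $\Lambda_n\ge1$ with the following property. If $S_0\supset\dots\supset S_l$ are nonempty compact convex subsets of $\R^n$, there are points $q_k\in S_k$ such that
\[
S_k-S_k\subset\Lambda_n(S_k-q_k)\quad\text{for all }k,\qquad\sum_{k<l}\|q_{k+1}-q_k\|\le\Lambda_n\diam S_0 .
\]
\end{lemma}

\begin{proof}
We use induction on $n$, with $\Lambda_0=1$. Let $d=\diam S_0$. The case $d=0$ is trivial. Otherwise, choose the first coordinate along a diameter of $S_0$, so that its range on $S_0$ is $[-d/2,d/2]$. The \emph{first phase} consists of the indices $k$ for which its range on $S_k$ contains $[-d/4,d/4]$. For these $k$, choose $q_k$ by applying the induction hypothesis to the slices $S_k'$ on which this coordinate vanishes. The sum of their displacements is at most $\Lambda_{n-1}d$.

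Let $k$ be in this phase and $y\in S_k$. There are $a\in S_k$, with first coordinate $d/4$ or $-d/4$, and $\lambda\in[0,2]$ such that $y'=(y+\lambda a)/(1+\lambda)\in S_k'$. Then
\[
q_k-y=\lambda(a-q_k)+(1+\lambda)(q_k-y')\in(2+3\Lambda_{n-1})(S_k-q_k).
\]
Hence $S_k-S_k\subset(3+3\Lambda_{n-1})(S_k-q_k)$.

Repeat the construction from the first set outside this phase, and so on. Let $d_i$ be the diameter of the first set of phase $i$. The total displacement is at most $(\Lambda_{n-1}+1)\sum d_i$. The first set of phase $i$ contains a point, an endpoint of the chosen diameter, at distance more than $d_i/4$ from all sets of later phases. The phases with $2^{-j-1}d<d_i\le2^{-j}d$ thus give $2^{-j-3}d$-separated points in a set of diameter at most $2^{-j}d$. There are at most $17^n$ such points. So $\sum d_i\le2\cdot17^nd$, which completes the induction.
\end{proof}

\begin{lemma}\label{volume}
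Let $S\subset\widetilde S$ be nonempty compact convex subsets of $\R^n$, and let $\delta>0$ and $0<\eta\le\frac12$. If some $y\in\widetilde S$ satisfies $\dist(y,S+\eta(S-S))>\delta$, then
\[
\vol(\widetilde S+\delta\B)\ge\big(1+(\eta/2)^n\big)\vol(S+\delta\B).
\]
\end{lemma}

\begin{proof}
By separation, there is a unit vector $e$ such that $\langle e,y\rangle>\max_S\langle e,\cdot\rangle+\eta\omega+\delta$, where $\omega$ is the width of $S$ in the direction $e$. Let $Q=S+\delta\B$ and $y'=y+\delta e$. The width of $Q$ in the direction $e$ is $\omega+2\delta$, and
\[
\langle e,y'\rangle>\max_Q\langle e,\cdot\rangle+\eta(\omega+2\delta).
\]
It follows that $y'+\frac\eta2(Q-y')$ is disjoint from $Q$. Both sets lie in $\widetilde S+\delta\B$.
\end{proof}

\section{Proof of Theorem \ref{nec}}

It is enough to treat $n=2$, since one can add the squares of the remaining coordinates to $\Phi$. Let $\bar\gamma=\sup\gamma$. For $\varepsilon>0$, let $\beta_\varepsilon$ be the convex function on $\R$ defined by
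\[
\beta_\varepsilon(0)=0,\qquad\beta_\varepsilon'(r)=\min([r]_+/\varepsilon,1).
\]
It satisfies $\beta_\varepsilon(r)\ge r-\varepsilon$ and $0\le r\beta_\varepsilon'(r)-\beta_\varepsilon(r)\le\varepsilon\beta_\varepsilon'(r)$. We first describe a rebound on a wall with this profile.

\begin{lemma}\label{bounce}
Let $r''+\gamma r'+b\beta_\varepsilon'(r)=0$ on a half-line, where $b/\varepsilon\ge\bar\gamma^2$. If $r$ is positive at some time, then it vanishes at a later time with $r'<0$, and it is negative afterwards. If $r(\alpha)=0<r'(\alpha)\le\sqrt{b\varepsilon}$, then the next zero $\alpha'$ satisfies $\alpha'-\alpha\le2\pi/\bar\gamma$ and $|r'(\alpha')|\le r'(\alpha)$.
\end{lemma}

\begin{proof}
Let $\nu=\sqrt{b/\varepsilon}$. While $0<r\le\varepsilon$, the argument $\phi\in(0,\pi)$ of $r'+i\nu r$ satisfies $\phi'=\nu+\gamma\sin\phi\cos\phi\ge\bar\gamma/2$. So this lasts for a time at most $2\pi/\bar\gamma$.

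Suppose that $r>0$ on a half-line. Then $pr'$ decreases, so $r$ is eventually monotone, and hence eventually larger than $\varepsilon$. Then $(pr')'=-bp$, and for large $t$ we get $r'(t)\le-\frac b2\int_{t-1}^tp(u)\,du/p(t)\le-\frac b2e^{-\bar\gamma}$. This is impossible. Thus $r$ vanishes, and at that time $r'\ne0$ by uniqueness. Afterwards $pr'$ is constant.

Finally, $\frac12r'^2+b\beta_\varepsilon(r)$ is nonincreasing. Under the last hypothesis this gives $r\le\varepsilon$ on $[\alpha,\alpha']$ and $|r'(\alpha')|\le r'(\alpha)$.
\end{proof}

We call a solution of $\xi''+\gamma\xi'=0$ a \emph{free motion}. Its velocity is a fixed vector divided by $p$.

Suppose first that $\int^\infty1/p=\infty$. As in \cite{CEG}, a potential with a flat bottom suffices. Take $\Phi(X,Y)=\beta_\varepsilon(|X|-1)+Y^2$ with $\varepsilon=\bar\gamma^{-2}$, and start from the origin with velocity $(1,0)$. Nonconstant free motions are unbounded, so by Lemma \ref{bounce} the solution crosses $[-1,1]\times\{0\}$ infinitely often.

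From now on we assume that $\Gamma$ is finite. A free motion $\xi$ then runs monotonically along a segment and converges to the constant $\xi+\Gamma\xi'$. If $y''+\gamma y'=f$ and $y(T)=y'(T)=0$, Fubini's theorem gives
\begin{equation}\label{duh}
\int_T^\infty\|y'\|\le\int_T^\infty\Gamma\|f\|,
\end{equation}
with equality when $f$ is scalar and nonnegative. We denote by $\tau$ the solution for $f=1$. By \eqref{qm}, $\tau'=p^{-1}\int_T^tp\le M/\gamma$, so $\tau\le M\theta$.

The next lemma shows that an arbitrarily small potential can transport the solution over a fixed distance while leaving room for its return.

\begin{lemma}\label{push}
Assume that \eqref{C} holds for no $A$. Let $\xi$ be a nonconstant free motion in $\R^2$ with limit $a$. Let $0<\|b-a\|\le2$ and $0<d<1$. For every sufficiently large $T$ and every $g_0>0$, there is a convex function $\Psi\ge0$ with Lipschitz gradient and $\|\nabla\Psi\|\le g_0$ which has the following properties.
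\begin{enumerate}
\item[(i)] The interior $U$ of $\{\Psi=0\}$ contains a point within distance $d$ of $a$.
\item[(ii)] The solution of $x''+\gamma x'+\nabla\Psi(x)=0$ on $[T,\infty)$ with the same data as $\xi$ at $T$ stays within distance $d$ of $[a,b]$. It lies in $U$ for all large $t$, and it converges to a point within distance $d$ of $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use orthonormal coordinates $(X,Y)$, with the $X$-axis directed as $b-a$ and the $Y$-axis oriented so that $\xi_Y'\ge0$. Fix $\delta\in(0,d/25)$ such that $\xi'$ is not parallel to $(1,\delta)$. Take $T$ so large that $\xi$ has length at most $\delta$ on $[T,\infty)$, and place the origin so that $\xi(T)=(1,\delta)$. We look for $\Psi$ in the form
\[
\Psi=g\beta_\varepsilon(Y-mX)+g\beta_\varepsilon(-Y-mX),\qquad0<\varepsilon\le m\le3\delta,\quad g\geq\varepsilon\bar\gamma^2 .
\]
Then $\|\nabla\Psi\|\le3g$, and (i) holds with the point $(1,0)$.

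Write $x=(X,Y)$. Since $\partial_X\Psi\le0$, the function $X-\xi_X$ is nondecreasing. So $X\ge1-\delta$, and at most one term of $\Psi$ is active at a time. With $\sigma=\beta_\varepsilon'(|Y|-mX)\in[0,1]$ and $\mu=gm$, the equations are
\[
X''+\gamma X'=\mu\sigma,\qquad Y''+\gamma Y'=-g\sigma\sgn Y .
\]
By \eqref{duh}, $X-\xi_X$ increases to
\[
\Delta=\mu\int_T^\infty\Gamma\sigma\in[0,\infty].
\]
We shall find parameters for which $\Delta=\|b-a\|$.

\smallskip\noindent\emph{Step 1: the transverse energy.}
Let $E=\frac12Y'^2+\Psi(x)$. Then
\begin{equation}\label{Eder}
E'=-\gamma Y'^2-\mu\sigma X',\qquad(pYY')'=p\,(Y'^2-g\sigma|Y|).
\end{equation}
As long as $X\le5$, the properties of $\beta_\varepsilon$ give
\begin{equation}\label{cone}
g|Y|\le E+6\mu,\qquad0\le g\sigma|Y|-\Psi(x)\le6\mu .
\end{equation}
Let $T'\in[T,\infty]$ be the first zero of $Y'$. Up to time $T'$ we have $\delta\le Y\le\xi_Y\le2\delta$. If $T'<\infty$, then $E(T')\le2g\delta$. Since $\int_T^\infty[-X']_+\le\delta$, we get
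\begin{equation}\label{Eup}
E\le3g\delta\quad\text{on }[T',\infty).
\end{equation}
In particular,
\begin{equation}\label{tube}
\Delta\le3\quad\Longrightarrow\quad X\le5,\qquad\int_T^\infty|X'|\le4,\qquad|Y|\le21\delta<1 .
\end{equation}

\smallskip\noindent\emph{Step 2: there are parameters with $3g\le g_0$ and $\Delta>3$.}
Put $L=18Me^{4M}$. We shall choose $\kappa\in(0,1)$ small in terms of $M$, and then $N$ large in terms of $M$, $\kappa$ and $\delta$.

Since \eqref{C} fails, there are arbitrarily large $s$ and $t>s$ such that $\theta p^{-2/3}$ is at least $N$ times larger at $t$ than at $s$. Replace $s$ by a minimum point of this function on $[s,t]$, and then $t$ by a maximum point on the new interval. Its derivative is then nonnegative at $s$ and at $t$. With $\Omega=(p/p(s))^{2/3}$, we thus have
\begin{equation}\label{st}
\theta(t)\ge N\,\Omega(t)\theta(s),\qquad\gamma(s)^2\theta(s)\le\tfrac32,\qquad\gamma(t)^2\theta(t)\le\tfrac32 .
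\end{equation}
Set
\[
\mu=\frac L{\theta(t)},\qquad g_1=\frac\delta{4M\theta(s)},\qquad g_2=\frac{3\delta}{\kappa\theta(s)} .
\]
We let $g$ vary in $[g_1,g_2]$ with $m=\mu/g$, and we fix $\varepsilon\le\min(\mu/g_2,\,g_1/\bar\gamma^2)$. For $s$ large, $3g_2\le g_0$. For $N$ large, $m\le4ML/(\delta N)\le\delta/24$, and on $[T,s]$ we have $X\le1+\delta+\mu\tau(s)\le2+ML/N\le5$.

Up to time $\min(T',s)$ we therefore have $\sigma=1$, so $(pY')'=-gp$. Since $\theta'\le M\Gamma=o(p)$, the quantity $g_1\int_T^sp$ tends to $\infty$ with $s$. Hence $T'\le s$ if $s$ is large.

Consider the continuous function $Q(g)=E(s)/(g^2\theta(s))$. By \eqref{Eup}, $Q(g_2)\le\kappa$. For $g=g_1$ we have $Y(s)\ge\delta-g_1\tau(s)\ge3\delta/4$. Then $E(s)\ge g_1\delta/2$ by \eqref{cone}, and $Q(g_1)\ge2$. We fix $g$ with $Q(g)=\kappa$. For $N$ large, this gives
\begin{equation}\label{Es}
\theta(s)E(s)\ge\frac{\kappa\delta^2}{16M^2},\qquad\Omega(t)\mu\le\frac L{N\theta(s)}\le\kappa E(s).
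\end{equation}

Suppose that $\Delta\le3$. We first show that $\Omega E$ is almost constant on $[s,t]$. By \eqref{Eder},
\[
(\Omega E)'=-\tfrac23\gamma\Omega^{-1/2}\,(\Omega^{3/2}YY')'-\Omega'\,(g\sigma|Y|-\Psi(x))-\Omega\mu\sigma X' .
\]
By \eqref{cone}, \eqref{tube} and \eqref{Es}, the last two terms together have $L^1$ norm at most $10\kappa E(s)$ on $[s,t]$. As long as $\Omega E\le2E(s)$, \eqref{cone} gives $\Omega^{3/2}|YY'|\le16E(s)^{3/2}/g$. By \eqref{H} and \eqref{qm}, the function $\gamma\Omega^{-1/2}$ is at most $M\gamma(s)$ on $[s,\infty)$, and its total variation there is at most $(1+2MV)\gamma(s)$. Also $\gamma(s)^2E(s)/g^2\le\frac32\kappa$ by \eqref{st}. Integrating the first term by parts, we obtain
\[
|\Omega E-E(s)|\le(C_M\sqrt\kappa+10\kappa)E(s),
\]
where $C_M$ depends only on $M$. Fix $\kappa$ so that $C_M\sqrt\kappa+10\kappa\le\frac12$. By continuity, the estimate then holds on all of $[s,t]$. With \eqref{st} and \eqref{Es}, it gives
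\begin{equation}\label{large}
\theta(t)E(t)\ge\frac{N\kappa\delta^2}{32M^2}.
\end{equation}

We now bound the same quantity from above. Let $h=\sqrt{\theta(t)}$ and $J=[t,t+h]$. On $[t,\infty)$ we have $\gamma\le2M/h$, and hence $\Gamma\ge h/(2M)$. So $\Delta\le3$ implies $\int_J\sigma\le6Mh/L=e^{-4M}h/3$. On $J$, \eqref{Eder}, \eqref{cone} and \eqref{tube} give
\[
e^{-4M}E(t)-4\mu\le E\le E(t)+4\mu,
\]
\[
(YY')'+\gamma YY'\ge2E-3g\sigma|Y|\ge2E-3\sigma(E+6\mu).
\]
Integrate the last inequality over $J$, use $|Y|\le1$, and multiply by $h$. The result is
\[
e^{-4M}\theta(t)E(t)-18L\le(2+2M)\sqrt{2\theta(t)E(t)+8L}.
\]
This bounds $\theta(t)E(t)$ in terms of $M$ alone, which contradicts \eqref{large} for $N$ large. Hence $\Delta>3$.

\smallskip\noindent\emph{Step 3: adjusting $m$.}
Keep $g$ and $\varepsilon$ as in Step 2, let $m_0$ be the value of $m$ found there, and let $m$ vary in $[m_0,3\delta]$. We have $\Delta(m_0)>3$. Also $\Delta(3\delta)=0$, because for $m=3\delta$ the free motion $\xi$ stays in $U$. The function $\Delta$ is lower semicontinuous, as a supremum of integrals over bounded intervals.

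Suppose that $\Delta(m)<\infty$. By \eqref{duh}, $x$ has finite length. Its limit satisfies $X\geq1-\delta$, so at least one of the functions $\pm Y-mX$ has a negative limit. Call the other one $r$. For large times,
\[
r''+\gamma r'+g(1+m^2)\beta_\varepsilon'(r)=0 .
\]
If $r$ vanished on a half-line, then by backward uniqueness it would vanish on $[T,\infty)$. This would make $\xi'$ parallel to $(1,\delta)$, which we excluded. Lemma \ref{bounce} and the monotonicity of free motions now show that $r<0$ eventually. So there is $T_1$ such that $x$ is free and lies in $U$ on $[T_1,\infty)$.

We claim that $\Delta$ is continuous at this $m$. Let $d_1>0$ be small. For nearby values of $m$, the solution is in $U$ at time $T_1$. Along its free continuation the limit of $r$ is at most $d_1$, and the distance to the other wall has a positive lower bound independent of $d_1$. If the limit of $r$ is nonpositive, no force acts after $T_1$. Otherwise $r$ reaches $0$ at a time $\alpha$ with $0<\Gamma(\alpha)r'(\alpha)\le d_1$. As $\Gamma\ge1/\bar\gamma$, the last part of Lemma \ref{bounce} applies. We have $\Gamma(\alpha')\le e^{2\pi}\Gamma(\alpha)$, and therefore
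\[
g(1+m^2)\int_\alpha^{\alpha'}\Gamma\sigma=\Gamma(\alpha)r'(\alpha)+\Gamma(\alpha')|r'(\alpha')|\le(1+e^{2\pi})d_1 .
\]
By \eqref{duh}, this rebound displaces the solution by at most $(1+e^{2\pi})d_1$. So the other wall is never reached, and no force acts after $\alpha'$. The contribution of $[T_1,\infty)$ to $\Delta$ is thus $O(d_1)$, which proves the claim.

It follows that $\Delta:[m_0,3\delta]\to[0,\infty]$ is continuous, and we can choose $m$ with $\Delta(m)=\|b-a\|$. The solution lies eventually in $U$, and its limit has the same $X$-coordinate as $b$. The remaining assertions of (ii) follow from \eqref{tube} and $25\delta<d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
We construct convex functions $\Phi_j\ge0$ with Lipschitz gradient, and points $a_j,b_j$ in the interior $U_j$ of $\{\Phi_j=0\}$. We also construct nonconstant solutions $x_j$ on $[t_0,\infty)$ for the potentials $\Phi_j$, with $x_j(t)\to a_j$. In particular each $x_j$ is eventually free, and this free motion is nonconstant by uniqueness.

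Start with $\Phi_0=\frac12\dist(\cdot,2\B)^2$, $a_0=0$, $b_0=(1,0)$, and a nonconstant free motion $x_0$ in $\B$ with limit $0$.

Given stage $j$, choose $d_j\in(0,2^{-j-4}]$ smaller than the distance from $[a_j,b_j]$ to $\R^2\setminus U_j$. Choose $T_j\ge j$ so large that $x_j$ is free on $[T_j,\infty)$, that $\|x_j(T_j)-a_j\|\le d_j$, and that Lemma \ref{push} applies to this free motion with $b_j$, $d_j$ and $T_j$. Let $\Psi$ be given by the lemma for some $g_0\le2^{-j}$, and put $\Phi_{j+1}=\Phi_j+\Psi$.

Consider the solution for $\Phi_{j+1}$ with the same data as $x_j$ at $T_j$. Since $\nabla\Phi_j$ is Lipschitz, Gronwall's lemma shows that it is within $d_j/2$ of $x_j$ in $C^1([t_0,T_j])$ if $g_0$ is small enough. On $[T_j,\infty)$ it is the solution of Lemma \ref{push}, because that solution stays in $U_j$. So it is eventually a free motion in $U_{j+1}$. At one such late time, multiply its velocity by a factor slightly less than $1$, and let $x_{j+1}$ be the solution with the new data. Its limit $a_{j+1}$ lies in the open convex set $U_{j+1}$. If the factor is close enough to $1$, then
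\[
\|x_{j+1}-x_j\|_{C^1([t_0,T_j])}\le d_j,\qquad\|a_{j+1}-b_j\|\le2d_j .
\]
Part (i) of the lemma provides $b_{j+1}\in U_{j+1}$ with $\|b_{j+1}-a_j\|\le d_j$.

Since $\sum2d_j\le\frac14$, the points $a_j$ and $b_j$ are within $\frac14$ of $a_0$ and $b_0$ for even $j$, and of $b_0$ and $a_0$ for odd $j$. Hence $\frac12\le\|a_j-b_j\|\le\frac32$, so the construction can be continued. Also $\|a_{j+1}-a_j\|\ge\frac12$.

The function $\Phi_{j+1}-\Phi_j$ vanishes somewhere in $2\B$, and its gradient is bounded by $2^{-j}$. So $\Phi_j$ converges in $C^1_{loc}$ to a convex function $\Phi\ge\Phi_0$, which is coercive. The $x_j$ converge in $C^1_{loc}$ to a function $x$, and passing to the limit in the integrated equation shows that $x$ solves \eqref{eq}. It is bounded because $W$ is nonincreasing. Finally $\|x(T_j)-a_j\|\to0$, so $x$ has no limit.
\end{proof}

\section{Proof of Proposition \ref{hil}}

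Let $\gamma(t)=K(\log t)/t$, where $K$ is a smooth periodic function with $K\ge2$, $K'\le K$ and mean value larger than $3$. We also require $K=2$ on an interval of length $2L$. Then $\gamma$ is nonincreasing and satisfies \eqref{C}. There are arbitrarily large $\alpha$ such that $\gamma(t)=2/t$ on $[e^{-L}\alpha,e^L\alpha]$, and $p(s)/p(t)\le(s/t)^2$ for all $s\le t$. If $T\le e^{-L}\alpha$, the ratios $\Gamma(\alpha)/\alpha$, $\tau'(\alpha)/\alpha$ and $\tau(\alpha)/\alpha^2$ therefore tend uniformly to $1$, $\frac13$ and $\frac16$ as $L\to\infty$. We fix $L$ so large that, at all these times,
\begin{equation}\label{over}
\frac74\le\frac{\Gamma(\alpha)\tau'(\alpha)}{\tau(\alpha)}\le\frac94 .
\end{equation}

Let $(e_j)_{j\ge0}$ be the standard basis of $\ell^2$. We construct potentials
\[
\Phi_j=\sum_{1\le i\le j}g_i\beta_{\varepsilon_i}(\langle\nu_i,\cdot\rangle)
\]
and corresponding solutions $x_j$ with limits $a_j\neq0$. The unit vectors $\nu_1,\dots,\nu_j$ and the values of $x_j$ lie in the span of $e_0,\dots,e_j$, and $\langle\nu_i,a_j\rangle<0$ for $i\le j$. We start with $\Phi_0=0$ and $x_0\equiv e_0$.

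Given stage $j$, put $\nu=\nu_{j+1}=\frac13a_j/\|a_j\|+\frac{\sqrt8}3e_{j+1}$. Choose $T=T_j\ge j$ such that on $[T,\infty)$
\[
\|x_j-a_j\|\le1,\qquad\langle\nu,x_j\rangle>0,\qquad\langle\nu_i,x_j\rangle\le\tfrac12\langle\nu_i,a_j\rangle\quad(i\le j).
\]
Take a large $\alpha$ satisfying \eqref{over}, let $g=\langle\nu,x_j(\alpha)\rangle/\tau(\alpha)$, and solve
\[
u''+\gamma u'=g\beta_\varepsilon'(\langle\nu,x_j\rangle-u),\qquad u(T)=u'(T)=0 .
\]
The function $r=\langle\nu,x_j\rangle-g\tau$ satisfies $(pr')'<0$, $r(T)>0$ and $r(\alpha)=0$. So $r>0$ on $[T,\alpha)$ and $r'(\alpha)<0$. For small $\varepsilon$, we thus have $u=g\tau$ until time $\alpha-O(\varepsilon)$, and the right side of the equation vanishes after time $\alpha+O(\varepsilon)$. Hence $u$ increases to $g(\tau+\Gamma\tau')(\alpha)+O(\varepsilon)$. For $\alpha$ large and then $\varepsilon$ small, this limit equals $\lambda\|a_j\|/3$ with $\frac52\le\lambda\le4$.

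For $i\le j$ and $t\ge T$, it follows that
\[
\langle\nu_i,x_j-u\nu\rangle\le\big(\tfrac12-\tfrac49\big)\langle\nu_i,a_j\rangle<0 .
\]
So $x_{j+1}=x_j-u\nu$ solves \eqref{eq} on $[T,\infty)$ for $\Phi_{j+1}=\Phi_j+g\beta_\varepsilon(\langle\nu,\cdot\rangle)$. We extend it backward to $t_0$. Its limit $a_{j+1}=a_j-\lambda\langle\nu,a_j\rangle\nu$ satisfies $\langle\nu_i,a_{j+1}\rangle<0$ for $i\le j+1$, and
\[
\|a_{j+1}\|^2=\Big(1+\frac{\lambda(\lambda-2)}9\Big)\|a_j\|^2\ge\frac98\|a_j\|^2 .
\]
Since $g\to0$ as $\alpha\to\infty$, we can also ensure that $g\le2^{-j}$ and $\|x_{j+1}-x_j\|_{C^1([t_0,T_j])}\le2^{-j}$. We take the $T_j$ increasing. As in Section 3, we obtain in the limit a convex $C^1$ potential minimized at $0$, and a solution $x$ with $\|x(T_j)-a_j\|\le3$. This solution is unbounded.\qed

\bigskip
\noindent\textbf{Conclusion:} Among the damping terms satisfying \eqref{H}, condition \eqref{C} describes exactly those for which all solutions converge, for all convex $C^1$ potentials with a minimizer in a finite dimension $n\ge2$. We leave two problems open. One is to find the corresponding condition in infinite dimension, which by Proposition \ref{hil} must be strictly stronger. The other is to decide whether \eqref{C} remains necessary when $\nabla\Phi$ is required to be Lipschitz, since the potential of Theorem \ref{nec} is only shown to be $C^1$.

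\end{document}
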